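# NON-ISOLATED SOLUTIONS OF GENERIC COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let $f:\mathbf R^n_+\to\mathbf R^n$ be of class $C^r$, $1\le r<\infty$, and let $q$ range over a $k$-dimensional subspace of $\mathbf R^n$. For a residual set of $f$, we prove that the largest number of non-isolated solutions among the complementarity problems defined by $f+q$ is exactly $\lfloor k/r\rfloor$. In particular, a generic $C^r$ map has a discrete solution set for every $q\in\mathbf R^n$ if and only if $r\ge n+1$. If "residual" is replaced by "prevalent" and $k\ge1$, the best possible bound is $\lfloor (k-1)/(r-1)\rfloor$ for $r\ge2$, and there is no finite bound for $r=1$.

## 1

Let $\mathbf R^n_+$ be the non-negative orthant of $\mathbf R^n$. For a map $f:\mathbf R^n_+\to\mathbf R^n$, let $S(f)$ be the solution set of the complementarity problem

$$x\ge0,\qquad f(x)\ge0,\qquad \langle x,f(x)\rangle=0. \tag{1}$$

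Saigal and Simon [13] proved that $S(f)$ is discrete for a residual set of $C^1$ maps. The linear result that they recall, due to Murty [12], is stronger in one respect. A single generic condition on a matrix $M$, that no principal minor vanish, makes the solution set for $Mx+q$ finite for *all* $q$ at once. We determine how much of this uniformity survives for non-linear maps.

Let $C^r$ be the space of $C^r$ maps $\mathbf R^n_+\to\mathbf R^n$, in which convergence means uniform convergence of the derivatives of order at most $r$ on compact sets. It is a separable Fréchet space in which the polynomial maps are dense. A subset is *shy* if it lies in a Borel set all of whose translates are null for some one Borel probability measure. The complement of a shy set is *prevalent* [8]. Residual and prevalent sets express "almost all" in the senses of category and of measure, respectively.

Fix an integer $r\ge1$ and a linear subspace $Q\subset\mathbf R^n$ of dimension $k$. For $m\ge1$, put

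$$E_m(f)=\{q\in Q:\ S(f+q)\text{ has at least }m\text{ non-isolated points}\}.$$

We prove the following.

**(A)** *For a residual set of $f\in C^r$, the set $E_m(f)$ is empty when $mr>k$, and is non-empty, of Hausdorff dimension exactly $k-mr$, when $mr\le k$.*

**(B)** *The set $\{f\in C^r: E_m(f)\ne\emptyset\}$ is shy if and only if $m(r-1)\ge k$.*

The discreteness theorem of [13] is the case $r=1$, $k=0$ of (A). For $C^1$ maps it cannot be made uniform even along a line of constant terms. Category and measure both give $r>k$ as the exact condition for uniform discreteness, and below this threshold they can give different bounds. When $r>k$ we also obtain, for generic $f$, a bound independent of $q\in Q$ on the number of solutions in any compact set. When $r\le k$ we construct a strongly co-positive map for which no small $C^{r+1}$ perturbation makes all the solution sets discrete.

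The closest earlier result is the description of the level sets of a typical $C^r$ function of one variable by Darji and Morayne [5]. It corresponds to the count in (A) for $n=k=1$. In several variables, generic $C^\infty$ maps have discrete fibres by a theorem of Tougeron (see [7, Chapter VII]); for the use of such results in equilibrium theory, see [4]. Mas-Colell and Nachbar [11] showed that each member of a generic finite-dimensional family of economies has finitely many critical equilibria. A result of that kind gives countability, but does not decide which critical equilibria are isolated. In one space variable, jet transversality readily gives isolated solutions when $r>k+1$ (see, e.g., [14]). Typical continuous maps are treated in [3, 10], and category and measure are compared for continuous functions in [1]. We know of no earlier determination of the sharp bounds in (A) for $n>1$, or of (B).

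Section 2 contains the upper bounds. It combines Taylor approximation with semialgebraic geometry, in the manner of Yomdin [15], and uses interpolation at clusters of zeros, as is done in [6] for another purpose. Sections 3 and 4 contain the lower bounds for (A) and (B). Both start from the classical normal forms of Morin [7]. Proving that a set is not shy by translating compact sets into it is a standard device; see [1].

## 2

We first show that, generically, each non-isolated solution uses up $r$ parameters. We need the following facts from [2].

(S.1) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Each is a finite union of smooth semialgebraic manifolds. The members of a semialgebraic family have a bounded number of connected components.

(S.2) If $W\neq\emptyset$ is semialgebraic, then $\dim(\overline W\setminus W)<\dim W$.

(S.3) If the fibres of a semialgebraic map $W\to V$ have dimension at most $c$, then $\dim W\le\dim V+c$. For any semialgebraic map $W\to\mathbf R^N$, the fibres over a dense set of points have dimension at most $\dim W-N$, and are empty if this number is negative.

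It is convenient to drop the inequality $f(x)\ge0$. Put

$$G=\{(x,w)\in\mathbf R^n_+\times\mathbf R^n: x_iw_i=0\text{ for all }i\},\qquad Z(f)=\{x:(x,f(x))\in G\},$$

so that $S(f)\subset Z(f)$. Let $\mathcal P_s$ be the space of polynomial maps $\mathbf R^n\to\mathbf R^n$ of degree at most $s$, and let $N_s$ be its dimension. Write $T^s_xf\in\mathcal P_s$ for the Taylor polynomial of $f$ at $x$, regarded as a polynomial in the original variable.

Let $W_s$ be the set of $(x,P,t)\in\mathbf R^n_+\times\mathcal P_s\times(0,\infty)$ such that $x\in Z(P)$ and $Z(P)$ contains points at each of the distances $t,2t,\dots,st$ from $x$. Define

$$B_s=\{(x,P):(x,P,0)\in\overline{W_s}\}.$$

**Lemma 2.1.** *For $s\ge0$, the set $B_s$ is closed and semialgebraic, and $\dim B_s\le N_s-s$.*

*Proof.* By (S.1) and (S.2), it suffices to show that $\dim W_s\le N_s-s+1$. Fix $A_0,\dots,A_s\subset\{1,\dots,n\}$ and put $a=\sum|A_j|$. Consider the tuples $(t,x_0,\dots,x_s)$ in which $t>0$, the point $x_j\in\mathbf R^n_+$ has support $A_j$, and $|x_j-x_0|=jt$.

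These tuples form a set of dimension at most $a-s+1$. Indeed, once $t$ and $x_0$ are given, each $x_j$ with $j\ge1$ and $A_j\ne\emptyset$ lies in a set of dimension at most $|A_j|-1$. Since the points are distinct, at most one $A_j$ is empty. If this happens for some $j\geq1$, then $t=|x_0|/j$ is determined by $x_0$, and the count is the same.

A polynomial of degree $s$ can take arbitrary values at $s+1$ distinct points. So for each tuple, the conditions $x_0,\dots,x_s\in Z(P)$ are $a$ independent linear equations on $P$. The bound follows from (S.3).

**Lemma 2.2.** *Let $s\ge0$ and $f\in C^s$, and suppose $(x,T^s_xf)\notin B_s$. Then there are neighborhoods $X$ of $x$ and $\mathcal U$ of $f$ such that the cardinality of $Z(g)\cap X$ is bounded for $g\in\mathcal U$.*

*Proof.* For $s=0$ this holds because $B_0=G$ is closed. Let $s\ge1$ and suppose the conclusion fails. Then there are $g_\nu\to f$ and finite sets $Z_\nu\subset Z(g_\nu)$, within distance $1/\nu$ of $x$, whose cardinalities tend to infinity.

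By (S.1), there is $\kappa$ such that each set

$$R(P,z,\varepsilon)=\{\rho>0:\ |y-z|=\rho\text{ and }|P(y)-w|\le\varepsilon\rho^s\text{ for some }(y,w)\in G\},$$

with $P\in\mathcal P_s$, has at most $\kappa$ components. Put $L=\kappa s+1$.

For large $\nu$, the set $Z_\nu$ contains points $z_0,\dots,z_L$ with

$$0<|z_{i+1}-z_0|\le\tfrac12|z_i-z_0|\qquad(1\le i<L). \tag{2}$$

To see this, note that a bounded subset of $\mathbf R^n$ is the union of $c(n)$ sets of at most a quarter of its diameter. By repeatedly keeping the piece with the most points, we obtain $Z_\nu=Y_1\supset\dots\supset Y_L$ with $0<\operatorname{diam}Y_{i+1}\le\frac14\operatorname{diam}Y_i$. Take $z_0\in Y_L$, and then $z_i\in Y_i$ with $|z_i-z_0|\ge\frac12\operatorname{diam}Y_i$.

Let $P_\nu=T^s_{z_0}g_\nu$. Then $P_\nu\to T^s_xf$. The oscillation of $D^sg_\nu$ within distance $1/\nu$ of $x$ tends to zero. By Taylor's formula, there are $\varepsilon_\nu\to0$ such that the $L$ numbers $|z_i-z_0|$ all lie in $R(P_\nu,z_0,\varepsilon_\nu)$. One component of this set contains $s+1$ of them. If $t=t_\nu$ is the least of these, that component contains $[t,2^st]$ by (2). Hence there are $(y_j,w_j)\in G$, $1\le j\le s$, with

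$$|y_j-z_0|=jt,\qquad |P_\nu(y_j)-w_j|\le\varepsilon_\nu(st)^s.$$

Put $y_0=z_0$ and define $\tilde P_\nu\in\mathcal P_s$ by

$$\tilde P_\nu(y)=P_\nu(y)+\sum_{j=1}^s\bigl(w_j-P_\nu(y_j)\bigr)\prod_{\substack{0\le i\le s\\ i\ne j}}\frac{\langle y-y_i,\,y_j-y_i\rangle}{|y_j-y_i|^2}.$$

Then $\tilde P_\nu(z_0)=g_\nu(z_0)$ and $\tilde P_\nu(y_j)=w_j$, so $(z_0,\tilde P_\nu,t)\in W_s$. The $y_j$ are bounded and at least $t$ apart, so each product has coefficients $O(t^{-s})$. Thus $\tilde P_\nu-P_\nu\to0$. Since $z_0\to x$ and $t\to0$, we get $(x,T^s_xf)\in B_s$, a contradiction.

Let $\Gamma_m$ be the set of $m$-tuples of distinct points of $\mathbf R^n_+$. By Lemma 2.2, if $f\in C^r$ and $q\in E_m(f)$, there is $(x_1,\dots,x_m)\in\Gamma_m$ such that

$$(x_i,\ T^s_{x_i}f+q)\in B_s\qquad(1\le i\le m) \tag{3}$$

for every $s\le r$. We also use Hermite interpolation: if $b\ge m(r+1)-1$, the map $F\mapsto(T^r_{x_i}F)_i$ from $\mathcal P_b$ to $\mathcal P_r^m$ is onto for every tuple in $\Gamma_m$.

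**Theorem 2.3.** *For a residual set of $f\in C^r$, the set $E_m(f)$ is empty if $mr>k$, and has Hausdorff dimension at most $k-mr$ otherwise. If $r>k$, then for each $f$ in this set and each compact $X\subset\mathbf R^n_+$, the cardinality of $S(g+q)\cap X$ is bounded uniformly over all $q\in Q$ and all $g$ near $f$.*

*Proof.* For compact $K\subset Q\times\Gamma_m$, let $E_K(f)$ be the set of $q$ such that (3) holds, with $s=r$, at some $(q,x_1,\dots,x_m)\in K$. This set is compact. If it lies in a given open set, then so does $E_K(g)$ for all $g$ near $f$.

Let $b\ge m(r+1)-1$. The points $(F,q,x_1,\dots,x_m)\in\mathcal P_b\times Q\times\Gamma_m$ that satisfy (3), with $f=F$ and $s=r$, form a semialgebraic set of dimension at most

$$k+m(N_r-r)+(N_b-mN_r)=N_b+k-mr.$$

By (S.3), for a dense set of $F\in\mathcal P_b$, the set $E_K(F)$ is empty if $mr>k$ and has Hausdorff dimension at most $k-mr$ otherwise. As $b$ varies, these polynomials are dense in $C^r$.

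Thus, if $mr>k$, the condition $E_K(f)=\emptyset$ is open and dense. If $mr\le k$, $\sigma>k-mr$ and $\eta>0$, the same is true of the condition that $E_K(f)$ be covered by finitely many open balls with $\sum(\text{diameter})^\sigma<\eta$. Intersect over all $m$, over rational $\sigma$ and $\eta$, and over countably many $K$ covering $Q\times\Gamma_m$. This proves the first assertion.

If $r>k$, the case $m=1$ gives $(x,T^r_xf+q)\notin B_r$ for all $x$ and all $q\in Q$. Lemma 2.2 and compactness then bound the cardinality of $Z(g+q)\cap X$ for $q$ in any compact set $Q_0\subset Q$ and $g$ near $f$. The points of $Z(g+q)\cap X$ with support $A$ depend on $q$ only through $q_A=(q_i)_{i\in A}$. There are none unless $|q_A|\le\max_X|g|$. For $g$ near $f$, one compact $Q_0$ realizes all such values of $q_A$, for all $A$. Summing over $A$ finishes the proof.

**Theorem 2.4.** *Suppose $m(r-1)\ge k$ and $b\ge m(r+1)-1$. For every $f\in C^r$ and Lebesgue almost every $F\in\mathcal P_b$, we have $E_m(f+F)=\emptyset$. The set $\{f:E_m(f)\ne\emptyset\}$ is shy.*

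*Proof.* Let $\Sigma$ be the set of maps that satisfy (3), for both $s=r-1$ and $s=r$, at some point of $Q\times\Gamma_m$. It is a countable union of closed sets and contains $\{f:E_m(f)\ne\emptyset\}$. It suffices to show that $\{F\in\mathcal P_b:f+F\in\Sigma\}$ is null for each $f$, since a Gaussian measure on $\mathcal P_b$ then shows that $\Sigma$ is shy.

Identify $(x,P)$, for $P\in\mathcal P_r$, with $(x,T^{r-1}_xP,D^rP)$. Here $D^rP$ lies in a vector space $V$ of dimension $N_r-N_{r-1}$. Cover $\Gamma_m$ by countably many relatively open sets, on each of which

$$\Phi_x(F)=\bigl((T^{r-1}_{x_i}F)_i,\ (D^rF(x_i))_i,\ \lambda(F)\bigr)$$

is a linear isomorphism for some fixed linear map $\lambda:\mathcal P_b\to\mathbf R^{N_b-mN_r}$. Fix one of these sets. Split $B_{r-1}$ into finitely many semialgebraic manifolds, and choose $M_1,\dots,M_m$ among them. On an open subset of $Q\times\prod M_i\times V^m\times\mathbf R^{N_b-mN_r}$, define

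$$\Psi\bigl(q,(x_i,J_i)_i,(H_i)_i,c\bigr)=\Phi_x^{-1}\bigl((J_i-q-T^{r-1}_{x_i}f)_i,\ (H_i)_i,\ c\bigr).$$

This map is locally Lipschitz because $f\in C^r$. If $f+F\in\Sigma$, then $F$ is the image, under one of these countably many maps, of a point with

$$\bigl(x_1,\ J_1,\ H_1+D^rf(x_1)\bigr)\in B_r. \tag{4}$$

By Lemma 2.1, the domain of $\Psi$ has dimension at most $N_b+k-m(r-1)\le N_b$. If its dimension is less than $N_b$, its whole image is null. Otherwise $\dim M_1=N_{r-1}-r+1$, so $\dim(M_1\times V)=N_r-r+1>\dim B_r$. Thus $B_r$ meets $M_1\times V$ in a null set. By Fubini's theorem and translation invariance in $V$, the closed condition (4) defines a null subset of the domain. Its image under $\Psi$ is null.

## 3

We now show that Theorem 2.3 is sharp. The solutions that we construct are zeros of $f-p$, with $p=-q$, in the interior of the orthant. The first step, which also serves in Section 4, is a reduction to $m$ scalar equations.

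Assume $k\ge r$. Choose linear coordinates $p_1,\dots,p_n$ on the target space so that $Q=\{p_{k+1}=\dots=p_n=0\}$. Put $I=[-1,1]$ and regard $I^k$ as a cube in $Q$. For each $i=1,\dots,m$, select $r$ distinct coordinates among the first $k$, and call them $p_{i0},\dots,p_{i,r-1}$. Let $\pi_i:\mathbf R^n\to\mathbf R^{n-1}$ delete the coordinate $p_{i0}$.

Let $X_1,\dots,X_m$ be disjoint translates of the box $I\times[-2,2]^{n-1}$, each with translated coordinates $(u,v)$. We require that their union have a compact neighborhood $X^*$ in the interior of $\mathbf R^n_+$. Call $f_0\in C^r$ a *model of order $e$* if, on each $X_i$,

$$\pi_if_0(u,v)=v,\qquad p_{i0}(f_0(u,v))=-\frac{u^e}{e!}-\sum_{j=1}^{r-1}v_{ij}\frac{u^j}{j!}.$$

Here $v_{ij}$ is the entry of $v$ that corresponds to $p_{ij}$.

**Lemma 3.1.** *A model $f_0$ has an open neighborhood $\mathcal U_0$ on which there are continuous maps $g\mapsto\varphi^i_g\in C^r(I\times I^k,\mathbf R)$, $1\le i\le m$, with the following properties.*

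(i) *$\varphi^i_g$ is $C^\infty$ when $g$ is, and $\varphi^i_{f_0}(u,p)=u^e/e!+\sum_{j=0}^{r-1}p_{ij}u^j/j!$.*

(ii) *If every $\varphi^i_g(\cdot,p)$ has infinitely many zeros, then $g-p$ has infinitely many zeros in every $X_i$, and so $-p\in E_m(g)$.*

(iii) *Let $\theta^1,\dots,\theta^m$ be $C^r$ functions on $\mathbf R\times Q$, with $\theta^i$ independent of $p_{i0}$. There is $g_\theta\in\mathcal U_0$ with $\varphi^i_{g_\theta}=\varphi^i_g+\theta^i$ for all $i$. It is $C^\infty$ when $g$ and $\theta$ are, and it tends to $g$ as $\theta\to0$ in $C^r$. If the $\theta^i$ depend only on $u$, then $g_\theta-g$ does not depend on $g$.*

*Proof.* Use the maximum norm. Let $\mathcal U_0$ consist of the $g$ that satisfy $|\pi_ig-v|<1$ and $\|D_v(\pi_ig)-\mathrm{Id}\|<\frac12$ on each $X_i$. For $(u,p)\in I\times I^k$, the map $v\mapsto v-\pi_ig(u,v)+\pi_ip$ is a contraction of $[-2,2]^{n-1}$ into its interior. Let $v^i_g(u,p)$ be its fixed point, and put

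$$\varphi^i_g(u,p)=p_{i0}-p_{i0}\bigl(g(u,v^i_g(u,p))\bigr).$$

The Implicit Function Theorem and its formulas for derivatives give (i) and the continuity in $g$. A zero $u$ of $\varphi^i_g(\cdot,p)$ gives the zero $(u,v^i_g(u,p))$ of $g-p$. Since the $X_i$ are compact and disjoint, (ii) follows.

For (iii), take smooth cut-off functions $\chi_i$, equal to $1$ on $X_i$, with disjoint supports in $X^*$. Let $\bar g$ consist of the first $k$ coordinates of $g$. For each $i$, subtract $\chi_i(x)\theta^i(u,\bar g(x))$ from the coordinate $p_{i0}$ of $g(x)$. On $X_i$ this leaves $\pi_ig$, and hence $v^i_g$, unchanged. The resulting map $g_\theta$ has the stated properties.

Write $\partial$ for $\partial/\partial u$, and put $\Delta=(-1,1)^{m+k}$.

For the rest of this section, suppose $d=k-mr\ge0$. Take $e=r+1$, and take all $mr$ coordinates $p_{ij}$ distinct. Write $p=(a,y)$, with $a=(p_{ij})$ and $y\in\mathbf R^d$, and put $z=(u_1,\dots,u_m,a)\in\mathbf R^{m(r+1)}$. On $\Delta$ define

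$$H_g(z,y)=\bigl(\partial^j\varphi^i_g(u_i,a,y)\bigr)_{1\le i\le m,\ 0\le j\le r}\in\mathbf R^{m(r+1)}.$$

Let $\mathcal U\subset\mathcal U_0$ be non-empty and open, let $Y\subset\mathbf R^d$ be compact, and let $O\subset\Delta$ be open. Call $(\mathcal U,Y,O)$ *admissible* if for all $g\in\mathcal U$ and $y\in Y$ there is $z$ with $(z,y)\in O$ and $H_g(z,y)=0$. Admissible triples arise as follows.

(P) Suppose $H_g$ is $C^1$, and $\zeta$ is continuous on $Y$ with graph in $O$. Suppose that, for all $y\in Y$, we have $H_g(\zeta(y),y)=0$ and $A(y)=D_zH_g(\zeta(y),y)$ is non-singular. Then $(\mathcal U,Y,O)$ is admissible for some neighborhood $\mathcal U$ of $g$.

To prove (P), choose $\rho>0$ such that $y\in Y$ and $|z-\zeta(y)|\le\rho$ imply $(z,y)\in O$ and $|z-\zeta(y)-A(y)^{-1}H_g(z,y)|\le\rho/2$. For $g'$ near $g$, the continuous map $z\mapsto z-A(y)^{-1}H_{g'}(z,y)$ sends each of these balls into itself. Brouwer's theorem gives the required zero.

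When $d=0$, Lebesgue measure on $\mathbf R^d$ means the unit mass on its single point.

**Lemma 3.2.** *Let $(\mathcal U,Y,O)$ be admissible and let $\eta>0$. There is an admissible $(\mathcal U',Y',O')$ such that*

(i) *$\mathcal U'\subset\mathcal U$, $Y'\subset Y$, $\overline{O'}\subset O$, and $Y\setminus Y'$ has measure less than $\eta$;*

(ii) *for $g\in\mathcal U'$ and $(u_1,\dots,u_m,p)\in O'$, each $\varphi^i_g(\cdot,p)$ has a zero in $(u_i,u_i+\eta)$.*

*Proof.* Take a $C^\infty$ map in $\mathcal U$, and use Lemma 3.1(iii) to add $\sum_{j=0}^rc_{ij}u^j$ to its $i$-th scalar function. The derivative of $H$ with respect to $c=(c_{ij})$ is invertible. By the parametric form of Sard's theorem, for each $y$, zero is a regular value of $H(\cdot,y)$ for almost every $c$. By Fubini's theorem we can choose a small $c$ that works for almost every $y$. Call the resulting $C^\infty$ map $g\in\mathcal U$.

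By admissibility and the Implicit Function Theorem, almost every $y\in Y$ has a neighborhood on which $H_g=0$ has a smooth solution $z(y)$, with graph in $O$ and with $D_zH_g$ non-singular along it. Countably many such neighborhoods cover almost all of $Y$. Choose finitely many disjoint compact subsets of $Y$, each inside one of these neighborhoods, whose union $Y'$ omits measure less than $\eta$. Using cut-off functions, take a smooth, compactly supported map $\zeta=(\xi_1,\dots,\xi_m,\alpha)$ on $\mathbf R^d$ that agrees on each piece with the corresponding solution. Let $\Lambda$ be its graph over $Y'$.

Fix a smooth function $\beta$ supported in $(1,4)$, with $\beta(2)=1$ and $\beta(3)=-1$. For small $\delta>0$, put

$$\theta^i(u,p)=\delta^{r+1/2}\,\beta\bigl((u-\xi_i(y))/\delta\bigr).$$

The $C^r$ norm of $\theta^i$ is $O(\delta^{1/2})$, so $g'=g_\theta$ lies in $\mathcal U$. Also $H_{g'}=H_g$ near $\Lambda$. At points of $\Lambda$, Taylor's formula gives $\varphi^i_g(u_i+\tau\delta,p)=O(\delta^{r+1})$ for $\tau=2,3$, uniformly. So, for a sufficiently small $\delta<\eta/3$,

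$$\varphi^i_{g'}(u_i+2\delta,p)>0>\varphi^i_{g'}(u_i+3\delta,p)\qquad\text{on }\Lambda,\text{ for all }i.$$

These inequalities persist on a neighborhood $O'$ of $\Lambda$ with $\overline{O'}\subset O$, for all maps in a neighborhood $\mathcal U'\subset\mathcal U$ of $g'$. This gives (ii). By (P), the triple is admissible after $\mathcal U'$ is shrunk.

We use the Banach–Mazur theorem [9, Theorem 8.33]. Two players alternately choose the terms of a decreasing sequence of non-empty open sets. A set is residual if the second player can force the intersection of the sequence to lie in it.

**Theorem 3.3.** *Suppose $mr\le k$. For a residual set of $f\in C^r$, the set $E_m(f)$ has positive $(k-mr)$-dimensional Hausdorff measure. In particular, it is non-empty.*

*Proof.* The first player's opening set contains all maps that agree with a certain map on a certain compact set. If we place $X^*$ outside that compact set, the opening set contains a model $f_0$ of order $r+1$. We have $H_{f_0}(0,y)=0$, and $D_zH_{f_0}(0,y)$ is a permutation matrix. By (P), the second player can reply with a set that forms an admissible triple with $Y_0=[-\frac12,\frac12]^d$ and $O_0=\Delta$.

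Passing to a smaller non-empty open set of maps preserves admissibility. At the $\ell$-th subsequent turn, the second player applies Lemma 3.2, with $\eta=2^{-\ell-1}$, to the opponent's set together with $Y_{\ell-1}$ and $O_{\ell-1}$. This gives $(\mathcal U_\ell,Y_\ell,O_\ell)$, and the reply is $\mathcal U_\ell$.

The set $Y_\infty=\bigcap Y_\ell$ has measure at least $\frac12$. Let $f\in\bigcap\mathcal U_\ell$ and $y\in Y_\infty$. The sections of the sets $\overline{O_\ell}$ over $y$ are non-empty, compact and nested. Hence some point $(u_1,\dots,u_m,a,y)$ lies in every $O_\ell$. Each $\varphi^i_f(\cdot,a,y)$ has a zero in $(u_i,u_i+2^{-\ell-1})$ for every $\ell\geq1$, and so has infinitely many zeros. Thus $-(a,y)\in E_m(f)$. A linear projection of $E_m(f)$ to $\mathbf R^d$ therefore contains $-Y_\infty$, which proves the theorem.

Theorems 2.3 and 3.3 together give (A).

## 4

It remains to show that Theorem 2.4 is sharp. The construction of Section 3 spent one parameter in each box on making the $r$-th derivative vanish. Here the perturbations are confined to a compact set known in advance, and one parameter will do this for all the boxes, by serving them in turn.

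Suppose $m(r-1)<k$. After passing to a subspace of $Q$, we may assume $k=m(r-1)+1$. Take the coordinates $p_{ij}$ with $j\le r-2$ all distinct, and let $p_{1,r-1}=\dots=p_{m,r-1}$ be the remaining coordinate of $Q$. Let $f_0$ be a model of order $r$.

Write points of $\overline\Delta$ as $w=(u_1,\dots,u_m,p)$. For each $i$, consider the $k$ functions

$$\partial^j\varphi^l_g(u_l,p)\quad(1\le l\le m,\ 0\le j\le r-2),\qquad \partial^{r-1}\varphi^i_g(u_i,p). \tag{5}$$

For $g=f_0$, their Jacobian matrix with respect to $p$ is triangular with unit diagonal. So there is an open neighborhood $\mathcal V\subset\mathcal U_0$ of $f_0$ on which these $m$ matrices are non-singular throughout $\overline\Delta$.

Let $\psi=(\psi^1,\dots,\psi^m)$ consist of $C^r$ functions of $u\in\mathbf R$, and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)>0$. Call $w\in\Delta$ an *$\varepsilon$-point* of $(g,\psi)$ if, for every $l$,

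$$\partial^j(\varphi^l_g+\psi^l)(u_l,p)=0\quad(0\le j<r),\qquad 0<\partial^r(\varphi^l_g+\psi^l)(u_l,p)<\varepsilon_l. \tag{6}$$

We shall apply the Implicit Function Theorem, with $g$ as a continuous parameter, by way of the following fact.

(N) If $g\in\mathcal V$, then at an $\varepsilon$-point the $mr$ equations in (6) have a non-singular Jacobian matrix with respect to the $mr$ variables other than $u_i$, for each $i$.

Indeed, the column for $u_l$ has just one non-zero entry, in row $(l,r-1)$. Deleting these rows and columns for $l\ne i$ leaves the Jacobian matrix of (5).

The origin is a $(2,\dots,2)$-point of $(f_0,0)$. By (N), we may shrink $\mathcal V$ so that $(g,0)$ has such a point for every $g\in\mathcal V$.

Fix a compact set $\mathcal K\subset\mathcal V$. Call $(\psi,\varepsilon,\Omega)$ a *stage* if $\Omega$ is relatively open in $\mathcal K\times\Delta$ and, for every $g\in\mathcal K$, there is an $\varepsilon$-point $w$ of $(g,\psi)$ with $(g,w)\in\Omega$. Closures are taken in $\mathcal K\times\overline\Delta$.

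**Lemma 4.1.** *Given a stage $(\psi,\varepsilon,\Omega)$, an index $i$ and $\eta>0$, there are a stage $(\psi',\varepsilon',\Omega')$ and $\eta'>0$ such that*

(i) *$\overline{\Omega'}\subset\Omega$, and $\varepsilon'$ is obtained from $\varepsilon$ by halving $\varepsilon_i$;*

(ii) *$\psi'$ is obtained from $\psi$ by adding to $\psi^i$ a function of supremum norm less than $\eta$ and $C^r$ norm at most $C\varepsilon_i$, where $C$ depends only on $r$;*

(iii) *if $(g,w)\in\Omega'$, and $\tilde\psi$ is a continuous function uniformly within $\eta'$ of $\psi'^{\,i}$, then $\varphi^i_g(\cdot,p)+\tilde\psi$ has a zero in $(u_i,u_i+\eta)$.*

*Proof.* Fix a smooth function $\gamma$ of period $1$, with $\gamma(s)=4s^{r+1}/(r+1)!$ for $|s|\le\frac14$ and $\gamma(\frac12)=-2$. We add to $\psi^i$ the function

$$\theta_\delta(u)=\varepsilon_i\,\delta^r\gamma(u/\delta).$$

Then (ii) holds for all small $\delta>0$.

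Fix $g_0\in\mathcal K$ and an $\varepsilon$-point $w^0$ of $(g_0,\psi)$ with $(g_0,w^0)\in\Omega$. Let $\sigma\in(0,\varepsilon_i)$ be the value of $\partial^r(\varphi^i_{g_0}+\psi^i)$ there. Choose $s\in[-\frac14,\frac14]$ with $\sigma+4\varepsilon_is=\varepsilon_i/4$. For each $\delta$, choose $u_i\in\delta(s+\mathbf Z)$ within $\delta$ of $u_i^0$.

With this $u_i$ fixed, adding $\theta_\delta$ changes the equations in (6) by constants of size $O(\delta)$. By (N), the new equations can be solved for the other variables when $g$ is near $g_0$ and $\delta$ is small. The solution $w=w(g,\delta)$ tends to $w^0$ as $(g,\delta)\to(g_0,0)$. At this solution, consider

$$\tau\mapsto\delta^{-r}(\varphi^i_g+\psi^i+\theta_\delta)(u_i+\delta\tau,\ p),\qquad 0\le\tau\le1.$$

Its derivatives of order less than $r$ vanish at $0$. Its $r$-th derivative tends uniformly to $\sigma+\varepsilon_i\gamma^{(r)}(s+\tau)$. So it tends in $C^r$ to

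$$R(\tau)=\sigma\frac{\tau^r}{r!}+\varepsilon_i\Bigl(\gamma(s+\tau)-\sum_{j<r}\gamma^{(j)}(s)\frac{\tau^j}{j!}\Bigr).$$

Since $R^{(r)}(0)=\varepsilon_i/4$, we have $R(\tau)>0$ for small $\tau>0$. Since $|\gamma^{(j)}(s)|\le\frac14$ for $j<r$, the sum has absolute value less than $1$. Hence $R(\frac12-s)<\varepsilon_i(1-2+1)=0$.

Consequently, for all $g\in\mathcal K$ in a neighborhood of $g_0$ and all $\delta$ below some positive bound:

- $w$ is an $\varepsilon'$-point of $(g,\psi')$, and $(g,w)\in\Omega$;
- $\varphi^i_g(\cdot,p)+\psi'^{\,i}$ takes both signs in $(u_i,u_i+\eta)$.

Finitely many of these neighborhoods cover $\mathcal K$, so one $\delta$ serves for all $g\in\mathcal K$. Fix it.

For each pair $(g,w)$ just found, the two strict sign conditions are stable. Hence (iii) holds, for some $\eta'>0$, on a neighborhood of $(g,w)$ whose closure lies in $\Omega$. By (N), for every $g'\in\mathcal K$ near $g$ there is an $\varepsilon'$-point $w'$ of $(g',\psi')$ with $(g',w')$ in this neighborhood. By compactness, finitely many of the neighborhoods account for all of $\mathcal K$. Let $\Omega'$ be their union, and let $\eta'$ be the least of their constants.

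**Theorem 4.2.** *Suppose $m(r-1)<k$, and let $\mathcal V\subset C^r$ be the non-empty open set constructed above. For every compact $\mathcal K\subset\mathcal V$ there is $h\in C^r$ with the following property: for each $g\in\mathcal K$ there is $p\in Q$ such that $g+h-p$ has infinitely many zeros in each of $X_1,\dots,X_m$. Consequently, $\{f\in C^r:E_m(f)\ne\emptyset\}$ is not shy.*

*Proof.* Start from the stage $(0,(2,\dots,2),\mathcal K\times\Delta)$. Apply Lemma 4.1 repeatedly, letting $i$ run cyclically through $1,\dots,m$. At step $\ell$, use

$$\eta_\ell=2^{-\ell}\min(1,\eta'_1,\dots,\eta'_{\ell-1}),$$

and call the results $\psi_\ell$, $\Omega_\ell$ and $\eta'_\ell$. Each $\varepsilon_i$ is halved once in every cycle, so $\psi_\ell$ converges in $C^r$ to some $\psi$. Moreover, $\psi$ is uniformly within $\eta'_\ell$ of $\psi_\ell$. By Lemma 3.1(iii), the map $h=g_\psi-g$ does not depend on $g$.

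Let $g\in\mathcal K$. The sections of the sets $\overline{\Omega_\ell}$ over $g$ are non-empty, compact and nested. Hence some pair $(g,w)$ lies in every $\Omega_\ell$. For each $i$, the function $\varphi^i_g(\cdot,p)+\psi^i$ has a zero in $(u_i,u_i+2^{-\ell})$ for infinitely many $\ell$. Lemma 3.1(ii), applied to $g_\psi$, gives the first assertion.

Now let $\mathcal B$ be a Borel set containing $\{f:E_m(f)\ne\emptyset\}$, and let $\mu$ be a Borel probability measure on $C^r$. Countably many translates of $\mathcal V$ cover $C^r$, and $\mu$ is inner regular. So $\mu(\mathcal K+f)>0$ for some compact $\mathcal K\subset\mathcal V$ and some $f$. For the corresponding $h$ we have $\mathcal K+h\subset\mathcal B$. Hence $\mu(\mathcal B+f-h)>0$, which proves the second assertion.

Theorems 2.4 and 4.2 together give (B). Theorem 4.2 shows that no smaller bound holds on a prevalent set. We do not assert that the bound is attained on a prevalent set.

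Finally, call $f$ *strongly co-positive* if there is $\alpha>0$ with $\langle f(x)-f(0),x\rangle\ge\alpha|x|^2$ for all $x\ge0$. This property is unchanged when a constant is added to $f$. So, by [13, Corollary 3.6], every non-degenerate problem $f+q$ then has an odd number of solutions. Our examples can be taken in this class.

**Corollary 4.3.** *Suppose $m(r-1)<k$; for instance, let $m=1$ and $r\le k$. There are a strongly co-positive $f\in C^r$ and a neighborhood $\mathcal N$ of $0$ in $C^{r+1}$ such that $E_m(f+F)\ne\emptyset$ for every $F\in\mathcal N$.*

*Proof.* Let $\chi$ be a smooth function supported in $X^*$ and equal to $1$ on the boxes $X_i$. Let $\mathcal N$ consist of the $F$ whose $C^{r+1}$ norm on $X^*$ is less than a small constant. The $C^r$ closure $\mathcal K$ of $\{f_0+\chi F:F\in\mathcal N\}$ lies in $\mathcal V$, and it is compact by the Arzelà–Ascoli theorem. Take $h$ from Theorem 4.2. Every $f$ that agrees with $f_1=f_0+h$ on the boxes then satisfies $E_m(f+F)\ne\emptyset$ for all $F\in\mathcal N$.

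Choose a smooth function $\chi_0$, with values in $[0,1]$, that equals $1$ at the origin and vanishes on $X^*$. Put

$$f(x)=x+\chi(x)\bigl(f_1(x)-x\bigr)-c\,\chi_0(x)\,(1,\dots,1).$$

Then $f=f_1$ on the boxes, and

$$\langle f(x)-f(0),x\rangle=|x|^2+\chi(x)\langle f_1(x)-x,x\rangle+c\bigl(1-\chi_0(x)\bigr)\sum_ix_i.$$

The middle term is bounded and vanishes outside $X^*$. On $X^*$, the sum $\sum_i x_i$ has a positive lower bound. For large $c$, the right-hand side is therefore at least $|x|^2$ on all of $\mathbf R^n_+$.
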